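# A Near-Linear Time Algorithm for Implicit Birkhoff–von Neumann Decomposition and Bipartite Multigraph Edge Coloring

Claude

*Autonomous unpublished manuscript*

## Abstract

A multigraph with $n$ nodes and $m$ adjacent pairs of nodes is described by $m$ binary multiplicities. Coloring its edges optimally in the bipartite case is the integer form of the Birkhoff–von Neumann decomposition and of preemptive open shop scheduling. For large multiplicities, the best previous algorithms need about $mn$ steps. We give a deterministic algorithm for bipartite multigraphs that uses $\mathcal O(m\log^2 m)$ arithmetic operations, however large the multiplicities are. Its output is implicit: a data structure of size $\mathcal O(m\log m)$ that represents $\mathcal O(m)$ matchings and answers queries about any node, edge or color in time $\mathcal O(\log^2 m)$. Explicit lists of color intervals cannot be produced this fast, since they can have length $\Omega(n\sqrt m)$. A second algorithm writes such lists in time $\mathcal O(mn^{2/3}\log n)$, which is subcubic for dense inputs.

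## 1 Introduction

An edge coloring partitions the edges of a multigraph into matchings, and the goal is to use few of them. If an edge stands for a unit of work that occupies both of its endpoints, the matchings are the steps of a schedule. The number of parallel edges can then be enormous. The natural input is therefore the list of the $m$ adjacent *pairs* $e$ among the $n$ nodes, each with its multiplicity $\mu_e\le\mu$ in binary. We exclude isolated nodes, so $n/2\le m\le n^2$.

For a bipartite multigraph, Kőnig's theorem [15] gives the optimal number of colors:

$$\chi'=\Delta:=\max_{v}\sum_{e\ni v}\mu_e. \tag{1.1}$$

Its continuous counterpart [3] says that every doubly stochastic matrix has a *Birkhoff–von Neumann decomposition*

$$X=\sum_i\lambda_iP_i,\qquad \lambda_i>0,\quad \sum_i\lambda_i=1, \tag{1.2}$$

into permutation matrices $P_i$. If the two sides are jobs and machines, a coloring with $\Delta$ colors is an optimal preemptive open shop schedule [11].

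Sanders and Steurer [18] stressed that an algorithm polynomial in the number of edges is only pseudopolynomial for this input. They color any multigraph with $\chi'+\mathcal O(\sqrt{\chi'})$ colors in time polynomial in $n$ and $\log\mu$, by halving multiplicities and by storing intervals of colors that share one matching. This raises the question of how close to the input length the running time can get.

Even for bipartite graphs, the known bounds stop at $mn$. Gonzalez and Sahni [11] need time $\mathcal O(m^2)$ and Gabow and Kariv [9] need $\mathcal O(mn\log\mu)$. Goel, Kapralov and Khanna [10] compute (1.2) in expected time $\mathcal O(mn\log^2n)$. The $\mathcal O(|E|\log\Delta)$ algorithm of Cole, Ost and Schirra [6] counts every parallel edge, so it is faster only for small multiplicities. The obstacle is that $\Theta(m)$ different matchings may be needed, each with $\Theta(n)$ edges.

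We show that all these matchings can be computed together in $\mathcal O(m\log^2m)$ operations and stored so that every part of them is accessible in polylogarithmic time (Theorem 2.1 and Corollary 2.1). We also compute the conventional output, a list of color intervals for each pair, in $\mathcal O(mn^{2/3}\log n)$ operations (Theorem 3.1). To our knowledge, these are the first $o(mn)$ bounds that hold for arbitrary multiplicities. Both algorithms are deterministic, and both optimality results require a bipartite graph. For general multigraphs we only obtain $3\lceil\Delta/2\rceil$ colors in near-linear time (Corollary 2.2).

The main idea is a different measure of progress. The classical recursion halves the set of colors, and a pair of large multiplicity then appears in both halves. We split so that the pairs that remain undecided in both halves form a forest. The *cyclomatic numbers* of the two subproblems then add up to at most that of the original. Each subproblem can be contracted to a size linear in its cyclomatic number, although its matchings still cover the whole graph. A level of the recursion therefore has total size $\mathcal O(m)$.

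Section 2 develops this algorithm. Section 3 treats explicit output, and Section 4 lists open questions.

**Related Work** For general multigraphs, the Goldberg–Seymour bound is now a theorem [5]. Vizing's bound can be reached in time near-linear in the number of edges, counted with multiplicity [1]. For flows in *acyclic* networks, Cáceres [4] avoids writing out a path decomposition by moving sets of path indices along a topological order. The networks that arise here have cycles.

Several of our tools are standard. Canceling cycles with dynamic trees goes back to Sleator and Tarjan [20] and is used for flow rounding in [13]. Tree partitions like ours appear in [8]. Section 3 bounds the total length of shortest augmenting cycles under deletions; shortest augmenting paths under node arrivals are analyzed in [2]. Our proof uses the linear representation of path systems [12, 17], which Kratsch and Wahlström [16] applied to cuts between terminals. It also uses a sampling argument in the spirit of Karger [14].

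## 2 A Near-Linear Algorithm

We begin with an outline. It is convenient to solve a more general problem: writing a flow as a sum of $k$ flows with values $0$ and $1$. An arc is undecided if it must be used by some, but not all, of these flows. The *dimension* of a problem is the cyclomatic number of its undecided arcs.

Section 2.2 shrinks a problem to a *kernel* whose size is linear in its dimension. Section 2.3 divides the $k$ colors between two subproblems without increasing the total dimension. Together, these steps already give a near-linear algorithm with recursion depth $\mathcal O(\log k)$. To remove the dependence on $k$, Section 2.4 forces both subproblems to lose a constant fraction of the dimension. Section 2.5 stores the recursion tree and answers queries by walking down it.

### 2.1 Notation

Running times count additions, subtractions, comparisons, halvings, parity tests and pointer operations. For integer inputs, all numbers have $\mathcal O(\log(n\Delta))$ bits, apart from the optional costs in Theorem 2.1c.

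Directed graphs may have loops and parallel arcs. Cycles and forests ignore directions unless they are called directed. For a vector $x$ on the arcs, $\partial x(v)$ is the sum of $x$ over the arcs leaving $v$ minus the sum over the arcs entering $v$. If $\partial x=0$, then $x$ is a *circulation*.

The cyclomatic number $\nu(F)$ of an arc set $F$ is $|F|$ minus the size of a largest forest in $F$. It is monotone. Since matroid rank is submodular, it satisfies

$$\nu(F_1)+\nu(F_2)\le\nu(F_1\cup F_2)+\nu(F_1\cap F_2). \tag{2.1}$$

**Definition 2.1. (Instance & Decomposition)** *An* instance *$(x,k)$ on a directed graph consists of an integer $k\ge1$ and integers $0\le x_e\le k$ such that every $\partial x(v)$ is a multiple of $k$. A* layer *is a $0/1$ vector $z$ with $\partial z=\partial x/k$. A* decomposition *is a sequence of layers $z^1,\dots,z^k$ with sum $x$. We call the indices $1,\dots,k$* colors.

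*An arc is* fixed *if $x_e\in\{0,k\}$ and* free *otherwise. The* dimension *of the instance is the cyclomatic number of its free arcs.*

**Observation.** *Every free arc lies on a cycle of free arcs.*

*Proof.* Otherwise some free arc $e$ is the only free arc crossing the boundary of a node set $S$. Then $\sum_{v\in S}\partial x(v)\equiv\pm x_e\not\equiv0\pmod k$, a contradiction. ∎

In particular, an instance of dimension $0$ has no free arcs. It is decomposed by repeating the layer $x/k$.

**Definition 2.2. (Split)** *A* split *of $(x,k)$ consists of two instances $(x',k')$ and $(x'',k'')$ on the same graph with $x'+x''=x$, $k'+k''=k$ and $\partial x'/k'=\partial x''/k''=\partial x/k$.*

A fixed arc stays fixed in both parts. Concatenating decompositions of the two parts gives a decomposition of $(x,k)$.

### 2.2 Kernels

**Lemma 2.1. (Kernel)** *Given an instance of dimension $D$, we can compute in linear time an instance with the same $k$, the same dimension and at most $3D$ arcs. For each original arc $e$ we also obtain a rule of the form $z_e=0$, $z_e=1$, $z_e=z_f$ or $z_e=1-z_f$, where $f$ is a new arc. These rules turn every decomposition of the new instance into one of the original.*

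*Proof.* We use three operations. Each preserves the dimension and the divisibility of $\partial x$, and each lets us translate decompositions back.

First, delete a fixed arc and record $z_e=x_e/k$. Second, reverse an arc, replacing $x_e$ by $k-x_e$ and $z_e$ by $1-z_e$. Third, suppose that all arcs are free and that a node $v$ meets exactly two arcs, neither of them a loop. After a reversal if necessary, one arc enters $v$ and the other leaves it. Their values differ by a multiple of $k$ and so are equal. Replace them by one arc, whose value in each layer is copied to both.

We delete all fixed arcs and isolated nodes, and then apply the third operation along every maximal path or cycle of nodes of degree two. This takes linear time. By the observation, there are no nodes of degree one. Hence each remaining component is a single loop or has minimum degree three. In the latter case, a component with $a$ arcs has at most $2a/3$ nodes, so its cyclomatic number exceeds $a/3$. ∎

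### 2.3 Splitting the Colors

Throughout, $a$ denotes the number of arcs. All our splits come from the following well-known procedure.

**Lemma 2.2. (Cycle Canceling)** *Let $y$ be a vector on the arcs that lies between given lower and upper bounds. In time $\mathcal O(a\log a)$ we can add a circulation to $y$ so that the bounds still hold, arcs at a bound keep their value, and the arcs strictly between their bounds form a forest.*

*Proof.* Insert the arcs that are strictly between their bounds one by one into a dynamic forest [20]. For each arc, the forest stores the residual capacity in both directions. If the new arc closes a cycle, push flow around this cycle until a bound is reached. Remove all arcs that reach a bound, and link the new arc if it has not reached one. Each arc is linked and removed at most once, so $\mathcal O(a)$ dynamic tree operations suffice. ∎

**Lemma 2.3. (Peeling)** *In time $\mathcal O(a\log a)$ we can find a layer $z$ with $z_e=x_e/k$ on all fixed arcs. Suppose that the dimension is positive, and let $\lambda^*:=k-\max_e|x_e-kz_e|$. Then $1\le\lambda^*<k$, and for every integer $1\le\lambda\le\lambda^*$ the instances $(\lambda z,\lambda)$ and $(x-\lambda z,k-\lambda)$ form a split. The first part has dimension $0$. For $\lambda=\lambda^*$, the second part has smaller dimension than $(x,k)$.*

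*Proof.* Apply Lemma 2.2 to $y=x$ with bounds $0$ and $k$. The result $(y,k)$ is an instance of dimension $0$, so we can take $z=y/k$.

The value $|x_e-kz_e|$ is zero on fixed arcs and lies strictly between $0$ and $k$ on free arcs. The condition $0\le x_e-\lambda z_e\le k-\lambda$ is equivalent to $|x_e-kz_e|\le k-\lambda$. For $\lambda=\lambda^*$, an arc attaining the maximum becomes fixed. It lay on a cycle of free arcs, so the dimension drops. ∎

Now let $k$ be even and put $w_e:=\min(x_e,k-x_e)$. A circulation $d$ is *admissible* if $|d_e|\le w_e$ for all $e$. An arc is *tight* if equality holds. We write $x^\pm:=(x\pm d)/2$.

**Lemma 2.4. (Halving)** *Let $d$ be admissible, and suppose that the arcs that are not tight form a forest. Then $(x^+,k/2)$ and $(x^-,k/2)$ form a split. Their dimensions add up to at most the dimension of $(x,k)$.*

*Proof.* We have $0\le x^\pm\le k/2$ and $\partial x^\pm=(k/2)\,\partial x/k$. An arc is tight exactly if $x^+_e$ or $x^-_e$ lies in $\{0,k/2\}$. Since $x^+_e+x^-_e=x_e$, both values are then integers. The vectors $\partial x^\pm$ are integral, so removing the leaves of the forest one at a time shows that the other values are integers too.

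Let $F^+$ and $F^-$ be the sets of free arcs of the two parts. Their intersection is the forest, and their union consists of free arcs of $(x,k)$. The claim follows from (2.1). ∎

### 2.4 Balancing the Dimension

Lemma 2.4 might give nearly all of the dimension to one part. To prevent this, we first cancel cycles in two disjoint subgraphs, one on behalf of each part. Let $\beta:=1-1/2000$.

**Proposition 2.1.** *Let $(x,k)$ have dimension $D\ge1000$, and let $k$ be even. In time $\mathcal O(a\log a)$ we can find a split whose parts have dimension at most $\beta D$ each and at most $D$ together.*

We derive the proposition from the following lemma.

**Lemma 2.5.** *In an arc set of cyclomatic number $D\ge1000$ we can find, in linear time, two disjoint subsets of cyclomatic number at least $D/1000$ each.*

*Proof of Proposition 2.1.* Let $F$ be the set of free arcs, and let $F_1,F_2\subseteq F$ be given by Lemma 2.5. Start with $d=0$ and apply Lemma 2.2 to the arcs of $F_1$, with bounds $\pm w_e$. Let $F_1^\pm$ be the set of arcs in $F_1$ with $0<x_e^\pm<k/2$. The set $F_1^+\cap F_1^-$ is a forest, so (2.1) gives
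$$\nu(F_1^+)+\nu(F_1^-)\le\nu(F_1).$$
Negating $d$ on $F_1$ exchanges the two sets. We can therefore arrange that $\nu(F_1^+)\le\nu(F_1)/2$. Treat $F_2$ in the same way, choosing the sign on $F_2$ so that $\nu(F_2^-)\le\nu(F_2)/2$.

The resulting $d$ is admissible because $F_1$ and $F_2$ are disjoint. Apply Lemma 2.2 once more, now to all arcs, and split by Lemma 2.4. Tight arcs keep their value in this last call. Hence the set $F^+$ of free arcs of the first part satisfies $F^+\cap F_1\subseteq F_1^+$, and (2.1) yields
$$\nu(F^+)\le\nu(F)+\nu(F_1^+)-\nu(F_1)\le D-\nu(F_1)/2\le\beta D.$$
The second part is bounded in the same way, using $F_2$. ∎

*Proof of Lemma 2.5.* Choose one node in each component and identify the chosen nodes. This changes no cyclomatic number. Take a rooted spanning tree, and call the other $D$ arcs *chords*. Subdivide each chord twice and add its two outer pieces to the tree. Each chord now joins two leaves of its own, which we mark.

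Let $t:=\lceil D/10\rceil$. We partition the arcs of the tree into connected *groups*, working from the leaves upwards. Each node passes to its parent an unfinished subtree with at most $t$ marks. The parent collects these subtrees, together with the connecting arcs, one at a time. Whenever the collection has at least $t$ marks, it becomes a group and a new collection is started. The remainder is passed on, and at the root it becomes the last group. There are at most $21$ groups, each with fewer than $2t$ marks.

The *type* of a chord is the unordered pair of the groups containing its ends; the two groups may coincide. There are at most $231$ types, so one of them has at least $D/231$ chords. Fewer than $4t\le D/2$ chords have an end in a group of this type. Among the other chords, some second type occurs at least $D/462$ times.

For each of the two types, take its groups and its chords, and undo the subdivision. The two sets are disjoint. Each consists of at most two subtrees and at least $D/462$ chords between their nodes. Its cyclomatic number is thus at least $D/462-1\ge D/1000$. ∎

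### 2.5 Algorithms

The *split tree* of an instance is obtained by applying the following rules recursively.

- An instance of dimension $0$ is a leaf.
- If the dimension is positive and below $1000$, split by Lemma 2.3 with $\lambda=\lambda^*$.
- If the dimension is at least $1000$ and $k$ is odd, split by Lemma 2.3 with $\lambda=1$.
- Otherwise, split by Proposition 2.1.

Each instance in the tree is responsible for an interval of colors. The leaves, read from left to right, give a decomposition.

**Lemma 2.6.** *The split tree of an instance of dimension $D$ has the following properties.*

*a) Its depth is $\mathcal O(\log(D+2))$, and the dimensions on each level add up to at most $D$.*

*b) For $s\ge999$, it contains $\mathcal O(D/s)$ instances of dimension greater than $s$.*

*c) It contains $\mathcal O(D+1)$ instances in total.*

*Proof.* No rule increases the total dimension. So the dimensions in any *antichain*, that is, a set of instances none of which descends from another, add up to at most $D$.

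After the third rule, the only child of positive dimension has even $k$. Hence, for $t\ge999$, a path from the root contains at most two instances with dimension in $(t,t/\beta]$. Below dimension $1000$, each step lowers the dimension. This proves a).

It also shows that the instances with dimension in $(t,t/\beta]$ form at most two antichains, so there are at most $2D/t$ of them. Summing over $t=s,s/\beta,s/\beta^2,\dots$ gives b). An instance of dimension below $1000$ has a subtree of constant size, so c) follows from b). ∎

**Proposition 2.2.** *For an instance with $a\ge2$ arcs, we can build in time $\mathcal O(a\log^2a)$ a data structure of size $\mathcal O(a\log a)$ that represents a decomposition. The colors are divided into $\mathcal O(a)$ intervals, on each of which the layer is constant. In time $\mathcal O(\log a)$ the structure returns $z^c_e$ for given $e$ and $c$, or the $j$-th smallest color $c$ with $z^c_e=1$ for given $e$ and $j\le x_e$. Given arc costs, it returns the costs of the layers of all intervals in time $\mathcal O(a\log a)$.*

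*Proof.* Build the split tree, but replace every instance by its kernel before splitting it. Kernels preserve the dimension, so Lemma 2.6 still applies. With each kernel, store the values $x',x'',k',k''$ of its split and the rules of Lemma 2.1 for both children. An instance of dimension $D'>0$ takes space $\mathcal O(D')$ and time $\mathcal O(D'\log a)$. Summing over the levels gives the bounds on construction time and size.

To find $z^c_e$, walk towards the leaf whose interval contains $c$. The stored rules translate the current arc into an arc of the next kernel, possibly complemented, or into a constant. This takes constant time per level.

For the second query, we maintain an arc $f$, a bit $b$ and an index $j$, and look for the $j$-th color of the current interval with $z_f=b$. The first child has $x'_f$ such colors if $b=1$, and $k'-x'_f$ if $b=0$. This tells us which child to enter and how to update $j$. Once the arc becomes fixed, the answer is the $j$-th color of the current interval.

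Finally, the rules turn an affine cost function on one kernel into affine cost functions on the kernels of its children, in linear time. At a leaf only the constant term remains. ∎

**Theorem 2.1. (Algorithm I)** *For a bipartite multigraph with $m$ pairs, a deterministic algorithm computes an edge coloring with $\Delta$ colors in time $\mathcal O(m\log^2m)$. The colors form $\mathcal O(m)$ intervals with one matching each. The coloring is stored in space $\mathcal O(m\log m)$ and supports the following queries.*

*a) Return the color of the $j$-th parallel edge of a pair, in time $\mathcal O(\log m)$.*

*b) Return the edge of color $c$ at a node, or report that there is none, in time $\mathcal O(\log^2m)$.*

*c) Given costs on the pairs, return the costs of all $\mathcal O(m)$ matchings, in time $\mathcal O(m\log m)$.*

*Proof.* Let $U$ and $W$ be the two sides. For each node $v$, build a balanced binary tree whose leaves correspond to the pairs at $v$. Direct it away from its root if $v\in U$, and towards its root if $v\in W$. For each pair, add a *pair arc* from its leaf on side $U$ to its leaf on side $W$. Finally, add a hub with arcs to all roots on side $U$ and from all roots on side $W$.

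Send $\mu_e$ units around the cycle that runs from the hub through the pair arc of $e$ and back. The sum $x$ of these flows is a circulation with $0\le x\le\Delta$. So $(x,\Delta)$ is an instance with $\mathcal O(m)$ arcs, and we apply Proposition 2.2.

A layer is a $0/1$ circulation. At most one unit passes through each root, so the pair arcs used by a layer form a matching. Each pair $e$ occurs in exactly $\mu_e$ layers. We thus have a proper coloring with $\Delta$ colors.

Queries a) and c) are provided by Proposition 2.2. For b), test the arc between the hub and the root of $v$, and then follow the unit of flow to a leaf. This takes $\mathcal O(\log m)$ evaluations of $z^c$. ∎

**Corollary 2.1.** *Let $X$ be a real doubly stochastic matrix with $m$ nonzero entries. In time $\mathcal O(m\log^2m)$ we can compute the coefficients of a decomposition (1.2) with $\mathcal O(m)$ terms, together with a data structure that returns the position of the $1$ in any row or column of any $P_i$ in time $\mathcal O(\log^2m)$.*

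*Proof.* Allow real $x$ and real $k>0$ in Definition 2.1, still requiring that $\partial x/k$ be integral. Let the colors be the points of $[0,k)$. The third splitting rule is now dropped, since Proposition 2.1 needs no parity assumption. In Lemma 2.3 we have $0<\lambda^*<k$. Nothing else changes.

Use the network of Theorem 2.1 with $k=1$. All arcs at the hub are fixed at $1$, so every layer is a perfect matching. The coefficients are the lengths of the intervals of the leaves. ∎

For even $\Delta$, the next corollary matches Shannon's bound [19].

**Corollary 2.2.** *For an arbitrary loopless multigraph with $m$ pairs, a coloring with at most $3\lceil\Delta/2\rceil$ colors can be computed in time $\mathcal O(m\log^2m)$, so that queries a) and b) take time $\mathcal O(\log^2m\log^*n)$.*

*Proof.* Orient $\lfloor\mu_e/2\rfloor$ edges of each pair in each direction. Orient the at most $m$ remaining edges along Euler trails, so that all indegrees and outdegrees are at most $\lceil\Delta/2\rceil$. Split each node into a tail copy and a head copy, and apply Theorem 2.1.

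In the original graph, each color class consists of disjoint directed paths and cycles. Query b) returns the successor or predecessor of an edge in its class. The local rule of Cole and Vishkin [7] colors each class with three colors, using the tails of the edges as identifiers. The color it gives to an edge depends only on the $\mathcal O(\log^*n)$ nearest edges of the class, so we evaluate it at query time. ∎

## 3 An Explicit Algorithm

An *explicit* coloring lists, for each pair, the intervals of colors given to its edges. In a schedule, these are the periods in which an operation runs without interruption. We first show that Theorem 2.1 cannot hold for this format.

**Proposition 3.1.** *For all integers $w\ge2$ and $1\le\ell\le w$, there is a bipartite multigraph with $n=4w\ell+2$ and $m=w^2+4w\ell$ in which every optimal coloring has $\Omega(m)$ distinct perfect matchings and $\Omega(n\sqrt m)$ intervals.*

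*Proof.* Take $2w$ paths with $2\ell$ nodes each, starting at nodes $a_1,\dots,a_w$ and $b_1,\dots,b_w$. Along each path, the multiplicities alternate between $w^2-w$ and $w$, beginning and ending with $w^2-w$. Join the last nodes of the $a$-paths to one new node and those of the $b$-paths to another, with multiplicity $w$. Join every $a_i$ to every $b_j$ by a single edge. The multigraph is bipartite and $w^2$-regular, so in an optimal coloring every class is a perfect matching.

In a perfect matching, the two new nodes select one $a$-path $i$ and one $b$-path $j$. This forces the edge $a_ib_j$ and determines the whole matching. Since $a_ib_j$ has multiplicity one, different colors select different $(i,j)$. From one color to the next, some path therefore stops being selected, and $\ell$ of its pairs start a new interval. This gives at least $(w^2-1)\ell$ intervals. ∎

To write an explicit coloring quickly, we need consecutive layers to be similar. We stop the split tree at a moderate dimension and continue greedily, repairing the current layer along shortest cycles. The analysis rests on the following process.

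Let $F_0$ be a loopless directed graph with node set $V$ and $L\ge2$ arcs. Step $i$ chooses any arc $e_i$ that lies on a directed cycle of $F_{i-1}$. It reverses a shortest directed cycle through $e_i$ and then deletes $e_i$, which gives $F_i$. Let $\rho_i$ be the length of this cycle.

**Proposition 3.2. (Short Repairs)** *Every sequence of $t$ steps satisfies $\sum_i\rho_i=\mathcal O(L\sqrt t\log L)$.*

Fix a sequence of steps. Let $\kappa_i(S)$ be the number of arcs of $F_i$ that leave the node set $S$. Reversing a directed cycle does not change this number. Hence, if $e_i$ runs from $v$ to $u$ in $F_{i-1}$, then

$$\kappa_i(S)=\begin{cases}\kappa_{i-1}(S)-1&\text{if }u\in S\text{ and }v\notin S,\\ \kappa_{i-1}(S)&\text{otherwise.}\end{cases} \tag{3.1}$$

Place a *token* at each end of each arc of $F_0$. For a token set $X$, we write $X\cap S$ and $X\setminus S$ for its tokens inside and outside $S$. Put
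$$f_i(X,Y):=\min_{S\subseteq V}\bigl(\kappa_i(S)+|X\setminus S|+|Y\cap S|\bigr).$$
By Menger's theorem, this is the maximum number of arc-disjoint directed paths in $F_i$ from distinct tokens of $X$ to distinct tokens of $Y$. Paths without arcs are allowed. Step $i$ is *critical* for a token set $K$ if $f_i(X,Y)<f_{i-1}(X,Y)$ for some $X,Y\subseteq K$.

We need two lemmas. The set $K$ appears only in the analysis.

**Lemma 3.1.** *At most $|K|^2$ steps are critical for $K$.*

**Lemma 3.2.** *Let $J:=\lceil\log_2(4L)\rceil$, and let $\rho$ be an integer with $4J\le\rho\le L$. Put $h:=\lfloor\rho/2\rfloor$, $g:=\lfloor h/J\rfloor$ and $p:=2/g$. Let $K$ contain each token independently with probability $p$. Then every step with $\rho_i\ge\rho$ is critical for $K$ with probability at least $1/2$.*

*Proof of Proposition 3.2.* Let $N(\rho)$ be the number of steps with $\rho_i\ge\rho$. For $4J\le\rho\le L$, the two lemmas give
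$$N(\rho)/2\le\mathbb E|K|^2\le2Lp+(2Lp)^2=\mathcal O(L^2J^2/\rho^2).$$
For $\rho>L$ we have $N(\rho)=0$. Put $\rho_0:=4LJ/\sqrt t$, which is at least $4J$ because $t\le L$. Then
$$\sum_i\rho_i=\sum_{\rho\ge1}N(\rho)\le t\rho_0+\mathcal O(L^2J^2/\rho_0)=\mathcal O(LJ\sqrt t).\qquad∎$$

*Proof of Lemma 3.1.* Let $F^*$ consist of all $L$ arcs, each in the last orientation it receives. Put $F_i^*:=F^*-\{e_1,\dots,e_i\}$. This graph arises from $F_i$ by reversing directed cycles. It therefore has the same functions $\kappa_i$ and $f_i$, and the sequence $F_0^*,F_1^*,\dots$ involves only deletions.

Form an auxiliary directed graph. Its nodes are the arcs of $F^*$, together with a source and a sink for each token in $K$. For each $w\in V$, join every arc entering $w$ and every source at $w$ to every arc leaving $w$ and every sink at $w$. Give each such connection its own indeterminate, and let $B_0$ be the weighted adjacency matrix. Obtain $B_i$ by setting all indeterminates incident with $e_1,\dots,e_i$ to zero.

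Let $A_i$ be the submatrix of $(I-B_i)^{-1}$ whose rows are the sources and whose columns are the sinks. Its $|K|^2$ entries are formal power series. We have [12, 17]
$$\operatorname{rank}A_i[X,Y]=f_i(X,Y).$$
Indeed, by Jacobi's identity, a minor with rows $X'$ and columns $Y'$ is nonzero exactly if $I-B_i$ remains nonsingular after the rows $Y'$ and the columns $X'$ are removed. The terms of the latter determinant correspond to systems of node-disjoint paths from $X'$ to $Y'$, together with disjoint cycles. Different systems have different monomials, so nothing cancels.

Let $\mathfrak p_i$ be the ideal of rational polynomials in $|K|^2$ variables that vanish at $A_i$. It is prime, because the power series form an integral domain. Setting indeterminates to zero is a ring homomorphism, so $\mathfrak p_{i-1}\subseteq\mathfrak p_i$. In a critical step, some minor lies in $\mathfrak p_i\setminus\mathfrak p_{i-1}$. A chain of prime ideals in a polynomial ring with $|K|^2$ variables over a field has at most $|K|^2$ strict inclusions. ∎

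*Proof of Lemma 3.2.* We work in $F_{i-1}$ and write $\kappa$ for $\kappa_{i-1}$. Let $e_i$ run from $v$ to $u$, so that $\operatorname{dist}(u,v)\ge\rho-1$. Let $P$ be the set of nodes at distance less than $h$ from $u$. Then $Q:=V\setminus P$ contains every node at distance less than $h$ to $v$. Put $X:=K\cap P$ and $Y:=K\cap Q$, and consider the submodular function
$$\varphi(S):=\kappa(S)+|X\setminus S|+|Y\cap S|.$$
We show that, with probability at least $1/2$, some minimizer of $\varphi$ contains $u$ but not $v$. By (3.1), the step is then critical.

*1.) The side of $u$.* We claim that with probability at least $3/4$, the minimum of $\varphi$ over the subsets of $P$ is attained by a set $S_1\ni u$.

For a set $Z$ of tokens in $P$, let $r(Z)$ be the maximum number of arc-disjoint directed paths from distinct tokens of $Z$ to $Q$. This is the rank function of a matroid, and
$$r(Z)=\min_{S\subseteq P}\bigl(\kappa(S)+|Z\setminus S|\bigr).$$
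For $0\le j<h$, consider the arcs that leave the ball of radius $j$ around $u$. Let $T_j$ be the set of the tokens at their tails. The sets $T_j$ are disjoint. Moreover, $T_j$ spans all tokens in this ball, because any path from the ball to $Q$ can be shortened to begin with an arc leaving the ball.

For $1\le b\le J$, let *block* $b$ consist of the $g$ sets $T_{(b-1)g},\dots,T_{bg-1}$. For $0\le b\le J$, let $Z_b$ be the set of tokens of $K$ in the blocks after $b$, and put
$$j_b:=\max(bg-1,0),\qquad\delta_b:=r(T_{j_b}\cup Z_b)-r(Z_b).$$

Fix $b\ge1$. Since $T_{j_b}$ spans block $b$, we have $r(Z_{b-1})-r(Z_b)\le\delta_b$. Now start from $Z_b$ and sample the tokens of block $b$ one at a time. The probability that a token raises the rank is $p$ times the probability that it is not yet spanned. This is at least $p$ times the probability that it lies outside the span of $Z_{b-1}$.

Each of the $g$ sets in block $b$ spans $T_{j_{b-1}}$. Each of them therefore has at least $\delta_{b-1}$ tokens outside the span of $Z_{b-1}$. Hence
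$$\mathbb E\,\delta_b\ge pg\,\mathbb E\,\delta_{b-1}=2\,\mathbb E\,\delta_{b-1}.$$
As $\delta_J\le L$, we obtain $\mathbb E\,\delta_0\le1/4$. So with probability at least $3/4$, the set $X$ spans $T_0$.

In this event, place $L+1$ extra tokens at $u$. They are spanned by $T_0$, so adding them to $X$ does not change the rank. A minimizing set in the formula for this rank must contain $u$, because the rank is at most $L$. This set is the desired $S_1$.

*2.) The side of $v$.* The argument above only used that $P$ contains the nodes at distance less than $h$ from $u$. Apply it to $v$, $Q$ and $Y$ in the reversed graph, and take the complement of the resulting set. With probability at least $3/4$, the minimum of $\varphi$ over the supersets of $P$ is attained by a set $S_2\not\ni v$.

*3.) Combining both sides.* Suppose that both events occur, and let $S$ minimize $\varphi$. Since $S\cap S_1\subseteq P$, submodularity gives
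$$\varphi(S\cup S_1)\le\varphi(S)+\varphi(S_1)-\varphi(S\cap S_1)\le\varphi(S).$$
So $S':=S\cup S_1$ is a minimizer. Since $S'\cup S_2\supseteq P$, the same reasoning shows that $S'\cap S_2$ is a minimizer. It contains $u$ but not $v$. ∎

We can now decompose an instance of small dimension.

**Lemma 3.3.** *Consider a loopless instance with $\mathcal O(n)$ arcs and dimension at most $s$, where $1\le s=\mathcal O(n)$. In time $\mathcal O((s^2+n\sqrt s)\log n)$ we can compute a decomposition that consists of at most $s+1$ runs of equal layers. The output gives the lengths of the runs, the first layer, and the changes between consecutive runs.*

*Proof.* Compute the kernel. Each of its at most $3s$ arcs represents a path or cycle of original free arcs, and we take the number of these arcs as its length. Find a layer $z$ by Lemma 2.3.

We maintain a set $F$ of kernel arcs, initially all of them, with the invariants
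$$0\le x\le k,\qquad\partial x=k\,\partial z,\qquad x_e=kz_e\ \text{ for }e\notin F.$$
Let $F_z$ be $F$ with the arcs of value $z_e=1$ reversed. Then $r_e:=|x_e-kz_e|$ is a nonnegative circulation on $F_z$. Repeat the following two steps.

1. Let $\lambda:=k-\max_er_e\ge0$, where an empty maximum is $0$. Output $z$ for the next $\lambda$ colors, and replace $(x,k)$ by $(x-\lambda z,k-\lambda)$. This leaves $r$ unchanged. Stop if $k=0$.
2. Choose an arc $e$ with $r_e=k$. Since $r_e>0$, it lies on a directed cycle of $F_z$. Find a shortest such cycle with Dijkstra's algorithm and complement $z$ along it. Now $x_e=kz_e$, and we remove $e$ from $F$.

Both steps preserve the invariants. Step 2 lowers $\nu(F)$, so it is executed at most $s$ times. The work on the kernel therefore takes time $\mathcal O(s^2\log n)$.

In terms of the original free arcs, Step 2 reverses a shortest directed cycle through some arc and deletes that arc. The other arcs represented by $e$ then lie on no cycle and play no further role. By Proposition 3.2, the total number of changes to original arcs is $\mathcal O(n\sqrt s\log n)$. We report each change in constant time. ∎

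**Theorem 3.1. (Algorithm II)** *For a bipartite multigraph with $n$ nodes and $m$ pairs, a deterministic algorithm computes an explicit edge coloring with $\Delta$ colors in time $\mathcal O(mn^{2/3}\log n)$. The coloring uses $\mathcal O(m)$ distinct matchings.*

*Proof.* Use the network of Theorem 2.1, with each binary tree contracted to a single node. It has $n+1$ nodes and dimension at most $m$. Its layers still correspond to matchings, and each of them uses at most $3n/2$ arcs.

Let $s:=\max(1000,\lceil n^{2/3}\rceil)$. Build the split tree without taking kernels, and stop at instances of dimension at most $s$. Discard arcs of value $0$ as they appear. An instance of dimension $D'$ has at most $n+D'$ free arcs. Its arcs of value $k$ lie in a common layer, so it has $\mathcal O(n+D')$ arcs in total.

By Lemma 2.6, there are $\mathcal O(m/s)$ splits and $\mathcal O(m/s)$ final instances. The splits take time $\mathcal O((m/s)\,n\log n+m\log^2n)$. Apply Lemma 3.3 to the final instances from left to right. Whenever the value of a pair arc changes, open or close an interval for that pair. This takes time
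$$\mathcal O\bigl((m/s)(s^2+n\sqrt s)\log n\bigr)=\mathcal O(mn^{2/3}\log n).$$
The number of runs is $\mathcal O((m/s)(s+1))=\mathcal O(m)$. ∎

With the changes described in Corollary 2.1, the theorem also holds for real processing times and for doubly stochastic matrices. Writing out every matching in full then takes deterministic time $\mathcal O(mn)$. By Proposition 3.1, this is optimal for that format.

## 4 Conclusion

An optimal coloring of a bipartite multigraph can be computed and stored at nearly the cost of reading the input, even when listing its matchings would take a factor $n$ longer. Explicit schedules can also be found polynomially faster than that listing. We made no attempt to optimize the constants in Section 2.4.

Two questions remain open. For explicit colorings, the running time lies between $\Omega(n\sqrt m)$ and $\mathcal O(mn^{2/3}\log n)$. A faster way to find the short cycles in Lemma 3.3 would allow larger final instances and would narrow this gap.

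For general multigraphs, Corollary 2.2 uses many more colors than the algorithm of Sanders and Steurer. To reach their guarantee in near-linear time by our method, one would need splits and kernels that also respect the odd-set constraints of the matching polytope.

## References

[1] S. Assadi, S. Behnezhad, S. Bhattacharya, M. Costa, S. Solomon, and T. Zhang. Vizing's theorem in near-linear time. *Journal of the ACM*, 73(3), 2026.

[2] A. Bernstein, J. Holm, and E. Rotenberg. Online bipartite matching with amortized $O(\log^2 n)$ replacements. *Journal of the ACM*, 66(5), 2019.

[3] G. Birkhoff. Tres observaciones sobre el algebra lineal. *Univ. Nac. Tucumán Rev. Ser. A*, 5:147–151, 1946.

[4] M. Cáceres. Minimum chain cover in almost linear time. arXiv:2305.02166, 2023.

[5] G. Chen, G. Jing, and W. Zang. Proof of the Goldberg–Seymour conjecture on edge-colorings of multigraphs. arXiv:1901.10316, 2019.

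[6] R. Cole, K. Ost, and S. Schirra. Edge-coloring bipartite multigraphs in $O(E\log D)$ time. *Combinatorica*, 21(1):5–12, 2001.

[7] R. Cole and U. Vishkin. Deterministic coin tossing with applications to optimal parallel list ranking. *Information and Control*, 70(1):32–53, 1986.

[8] G. N. Frederickson. Data structures for on-line updating of minimum spanning trees, with applications. *SIAM Journal on Computing*, 14(4):781–798, 1985.

[9] H. N. Gabow and O. Kariv. Algorithms for edge coloring bipartite graphs and multigraphs. *SIAM Journal on Computing*, 11(1):117–129, 1982.

[10] A. Goel, M. Kapralov, and S. Khanna. Perfect matchings in $O(n\log n)$ time in regular bipartite graphs. In *STOC*, 2010. arXiv:0909.3346.

[11] T. Gonzalez and S. Sahni. Open shop scheduling to minimize finish time. *Journal of the ACM*, 23(4):665–679, 1976.

[12] A. W. Ingleton and M. J. Piff. Gammoids and transversal matroids. *Journal of Combinatorial Theory B*, 15:51–68, 1973.

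[13] D. Kang and J. Payor. Flow rounding. arXiv:1507.08139, 2015.

[14] D. R. Karger. Random sampling and greedy sparsification for matroid optimization problems. *Mathematical Programming*, 82:41–81, 1998.

[15] D. Kőnig. Über Graphen und ihre Anwendung auf Determinantentheorie und Mengenlehre. *Mathematische Annalen*, 77:453–465, 1916.

[16] S. Kratsch and M. Wahlström. Representative sets and irrelevant vertices: new tools for kernelization. *Journal of the ACM*, 67(3), 2020.

[17] J. H. Mason. On a class of matroids arising from paths in graphs. *Proceedings of the London Mathematical Society*, 25:55–74, 1972.

[18] P. Sanders and D. Steurer. An asymptotic approximation scheme for multigraph edge coloring. In *SODA*, 2005.

[19] C. E. Shannon. A theorem on coloring the lines of a network. *Journal of Mathematics and Physics*, 28:148–151, 1949.

[20] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26(3):362–391, 1983.
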